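# Nearly Tight Kernel-Agnostic Regret Bounds for Bandits with a Known Monotone Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization of $\phi\circ g$ over a fixed action set, where $g$ has bounded RKHS norm and $\phi$ is a known nondecreasing Lipschitz activation. The activation may have kinks, critical points and flat pieces. We bound the expected regret by one explicit functional of $\phi$ and the information gain $\gamma_n$, up to factors polylogarithmic in the horizon $T$ and in the covering number of the action set. In the worst case over kernels, the bound is tight up to polylogarithmic factors in the regret and in the information gain. If the slope of $\phi$ is bounded below, as for the leaky ReLU, the regret is $\tilde{\mathcal O}(\sqrt{T\gamma_T})$, whereas confidence-set analyses give $\tilde{\mathcal O}(\gamma_T\sqrt T)$. For logistic bandits with polynomially many fixed arms, the method makes the lower-order regret term linear rather than quadratic in the dimension. In contrast, the ReLU raises the minimax regret to $\Theta(T^{\frac{d+2}{d+4}})$ for the squared exponential, rational quadratic and Matérn-$\nu$ ($\nu>2$) kernels on $[0,1]^d$.

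## 1. Introduction

In sequential experiments, the measured response is often a nonlinear transform of a smooth latent quantity. Yields saturate, success probabilities are sigmoids of a score, and sensors read zero below a threshold. A natural model is a Gaussian process (GP) composed with an activation function. Without an activation, the minimax regret is of order $\sqrt{T\gamma_T}$ up to logarithms for a broad class of kernels (Valko et al., 2013; Ma and Scarlett, 2026).

Roy et al. (2026) propose a kernel-agnostic regret bound for GP Thompson sampling whose only inputs are the information gain and a posterior contraction rate. They close by asking for an extension to GP priors composed with activation functions. We determine what any algorithm can achieve in this kernel-agnostic sense when the activation is known, nondecreasing and Lipschitz.

There are two obstacles. First, inverting a nonlinearity creates bias, which at an unvisited point can exceed the posterior standard deviation by nearly $\sqrt{\gamma_T}$. Second, observations say little about the latent function where the activation is almost flat. We show that the first obstacle can be removed and we quantify the second.

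Let $\epsilon_n\asymp\sqrt{\gamma_n/n}$. The regret is governed by

$$
\max_{n\le T}\ \sup_u\ \big[\phi(u+\epsilon_n)-\phi(u)\big]\,\min\Big\{T,\ \big[\phi(u+n^{-1/2})-\phi(u)\big]^{-2}\Big\}.
$$

The second factor is the time needed to notice a latent change of size $n^{-1/2}$ at level $u$. Such a change can conceal a latent peak of height $\epsilon_n$, and the first factor is the reward lost by missing that peak.

Theorem 3 attains this quantity up to logarithms of the horizon and of the covering number of the actions. Theorem 4 gives, for each horizon, a kernel on which no algorithm does better. The information gain of that kernel exceeds the prescribed one by only a polylogarithmic factor.

For particular activations we obtain the following.

- **Concave activations, and those with slope bounded below,** admit regret $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ without any differentiability. In the second case the rate is optimal up to logarithms for each kernel with $\gamma_T/\log T\to\infty$ and polynomial covering numbers (Corollary 5).
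- **Logistic bandits** with $N$ fixed arms in $\mathbb R^D$ admit a lower-order term $\kappa D\log N$, up to powers of $\log T$, in place of $\kappa D^2$. Here $1/\kappa$ is the smallest possible reward variance (Theorem 6).
- **The ReLU** admits no sublinear kernel-agnostic guarantee. For the standard smooth kernels on $[0,1]^d$, its minimax regret is $\Theta(T^{(d+2)/(d+4)})$ (Theorem 7).

Our algorithm uses elimination, knows the horizon, and may evaluate an action repeatedly. It measures many randomly chosen design points coarsely and a few of them very accurately, and combines the results by multilevel Monte Carlo. Each measurement continues until the *latent* value has been located. The algorithm can therefore stay on a flat piece of $\phi$ forever, but we show that this happens only where staying is affordable.

Section 2 reviews earlier work and Section 3 gives the model and the algorithm. Section 4 states the general bounds, which Section 5 specializes. Section 6 contains the concentration result behind them, and Section 7 concludes. Full proofs are in the appendices.

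### 1.1 Notations

We write $[T]=\{1,\dots,T\}$ and $\Lambda=\log(eT)$, and assume $T\ge2$. The reproducing kernel Hilbert space (RKHS) of $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$. The letter $C$ denotes a universal constant that may change between occurrences, and subscripts show any dependence on parameters. The symbol $\tilde{\mathcal O}$ hides powers of $\log(NT)$, where $N$ is the covering number defined in Section 3. We use the convention $0^{-2}=\infty$.

## 2. Related Work

For the identity activation, GP-UCB and variance-inflated GP Thompson sampling have regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$ (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Roy et al. (2026) interpret the inflation through fractional posteriors. Phased algorithms achieve $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022). Ma and Scarlett (2026) prove a nearly matching lower bound for general kernels, and Janz et al. (2026) give sharp rates for $\gamma_T$.

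Generalized linear bandits originate with Filippi et al. (2010). In the kernel setting, Metelli et al. (2025) obtain a leading term of order $\gamma_T\sqrt T$, and Oliveira (2026) develops kernel-based guarantees for nonlinear parametric models. Kayal et al. (2025) report $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ for pairwise preferences with a logistic link. With finitely many arms in $\mathbb R^D$ and a smooth link, a leading term of order $\sqrt{DT}$ is known, at the price of a burn-in at least quadratic in $D$ (Li et al., 2017; Mason et al., 2022). Mason et al. trace this price to the bias of maximum likelihood and discuss whether it can be made linear.

Degenerate links have mostly been studied on the Euclidean ball. Huang et al. (2021) treat polynomials, Rajaraman et al. (2024) treat the burn-in of ridge bandits, and Dong et al. (2021) show that ReLU rewards are exponentially hard in the dimension. We know of no earlier matching bounds for general monotone activations and arbitrary kernels.

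Several of our ingredients are borrowed. We use maximum-variance designs as in Li and Scarlett (2022), and robust importance-weighted estimation as in Camilleri et al. (2021). Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008), and Blanchet and Glynn (2015) use it to debias functions of means. Nearly orthogonal actions underlie the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020); our explicit family is that of DeVore (2007).

## 3. Problem Setup

Let $\mathcal X$ be a compact metric space, possibly finite. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$. For a known $B\ge1$, put

$$
\mathcal G=\{g\in\mathcal H_k:\ \|g\|_k\le B,\ \|g\|_\infty\le1\}.
$$

The objective is $\theta_0=\phi\circ g_0$, where $g_0\in\mathcal G$ is unknown. In round $t\in[T]$, the learner chooses $x_t\in\mathcal X$ and observes

$$
y_t=\theta_0(x_t)+\eta_t,
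$$

where the $\eta_t$ are independent standard Gaussians. The upper bound also holds for independent centered $1$-sub-Gaussian noise whose law depends only on the action.

For a design $Z=(z_1,\dots,z_n)$ with Gram matrix $K_Z$, the GP regression weights, posterior covariance and posterior variance are

$$
w(x)=(K_Z+I)^{-1}k(Z,x),\qquad k_Z(x,\cdot)=k(x,\cdot)-\sum_iw_i(x)k(z_i,\cdot),\qquad \sigma_Z^2(x)=k_Z(x,x).
$$

Define

$$
\gamma_n=\max\Big\{1,\ \max_{Z\in\mathcal X^n}\tfrac12\log\det(I+K_Z)\Big\},\qquad \epsilon_n=B\sqrt{\gamma_n/n}.
$$

The sequence $\gamma_n$ is nondecreasing and satisfies $1\le\gamma_n\le n$. In the algorithm and its upper bound, it may be replaced by any larger sequence with these properties.

Let $A_0\subset\mathcal X$ be a finite $1/T$-net for the distance $\|k(x,\cdot)-k(x',\cdot)\|_k$, and let $N=|A_0|$. For a Hölder kernel on $[0,1]^d$, we can take $\log N=\mathcal O(\log T)$. Set

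$$
P=\Lambda^4\log(eNT),\qquad \tau=\lceil T/P\rceil .
$$

**The routine $\mathrm{Locate}(x,s)$.** Evaluate $x$ repeatedly. After $m$ evaluations in this call, with mean $\bar y_m$, form the interval

$$
\mathcal I_m=\{u\in[-1,1]:\ |\phi(u)-\bar y_m|\le c_m\},\qquad c_m=\sqrt{6\Lambda/m}.
$$

Stop as soon as $\mathcal I_m$ is empty or has length at most $2s$. Return its midpoint, or $0$ if it is empty.

**Algorithm 1 (multilevel elimination).** Set $\hat g_0=0$, $J=\lfloor\log_4\tau\rfloor$, $R=2\lceil8\log(NT)\rceil+1$ and $r_j=\epsilon_{4^j}$. For $j=1,\dots,J$, let

$$
n=4^j,\qquad s_\ell=2^\ell n^{-1/2},\qquad L=\min\{\ell\ge0:s_\ell\ge5r_j\},\qquad m_\ell=18(L+1)4^\ell,
$$

and carry out the following steps.

1. *Design.* Choose $z_1,\dots,z_n\in A_{j-1}$, each maximizing the posterior variance given its predecessors. No evaluations are made.
2. *Measure.* For $\ell=0,\dots,L$ and $b\in[m_\ell]$, draw an independent uniform index $i_{\ell b}\in[n]$ and write $z=z_{i_{\ell b}}$. Set $U_{\ell b}=\mathrm{Locate}(z,s_\ell)$. Set $U'_{\ell b}=\mathrm{Locate}(z,s_{\ell+1})$ if $\ell<L$, and $U'_{Lb}=\hat g_{j-1}(z)$.
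3. *Estimate.* For $x\in A_{j-1}$, compute
$$
\tilde g(x)=\sum_{i=1}^nw_i(x)\hat g_{j-1}(z_i)+\sum_{\ell=0}^L\frac n{m_\ell}\sum_{b=1}^{m_\ell}w_{i_{\ell b}}(x)\,(U_{\ell b}-U'_{\ell b}).\tag{1}
$$
4. *Repeat.* Perform steps 2 and 3 independently $R$ times in total. Let $\hat g_j(x)$ be the median of the $R$ estimates.
5. *Eliminate.* Set $A_j=\{x\in A_{j-1}:\hat g_j(x)\ge\max_{A_{j-1}}\hat g_j-10r_j\}$.

After stage $J$, play any point of $A_J$. Halt after $T$ evaluations, even in the middle of a call.

**Regret.** We write $\mathrm{Regret}(T)=\sum_{t=1}^T[\max\theta_0-\theta_0(x_t)]$. The minimax regret $\mathrm{Reg}^*(T)$ is the infimum over algorithms of $\sup_{g_0\in\mathcal G}\mathbb E[\mathrm{Regret}(T)]$.

## 4. Frequentist Regret Bound

**Assumption 1 (Monotone activation).** The function $\phi:[-1,1]\to\mathbb R$ is known, nondecreasing and $1$-Lipschitz.

**Definition 2 (Activation complexity).** Let $\rho=(\rho_n)$ satisfy $\rho_n\ge n^{-1/2}$. A triple $(n,u,v)$ is *admissible* if $n\in[T]$, $u,v\in[-1,1]$ and $n^{-1/2}\le v-u\le\rho_n$. Define

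$$
\mathcal R_T(\phi;\rho)=\sup_{(n,u,v)\text{ admissible}}\big[\phi(v)-\phi(u)\big]\min\Big\{T,\ \big[\phi(u+n^{-1/2})-\phi(u)\big]^{-2}\Big\}.
$$

This quantity is nondecreasing in $T$ and in $\rho$.

**Theorem 3 (General regret bound).** *Under Assumption 1, for every $g_0\in\mathcal G$, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le CP\big\{\mathcal R_\tau(\phi;50\epsilon)+\tau\epsilon_\tau\big\}\le CP\big\{\mathcal R_T(\phi;50\epsilon)+T\epsilon_T\big\}.
$$

**Theorem 4 (Kernel-agnostic lower bound).** *Fix $T$ and $B\ge4$. Let $\rho_n$ be nonincreasing, with $n\rho_n^2$ nondecreasing and $\rho_1\ge1$. There is a kernel on at most $4T\Lambda$ points, depending only on $\rho$ and $T$, such that $\gamma_n\le C\Lambda^4n\rho_n^2$ for all $n\in[T]$ and, for every $\phi$ satisfying Assumption 1,*

$$
\mathrm{Reg}^*(T)\ge\tfrac1{32}\mathcal R_T(\phi;\rho)-\tfrac14\sqrt T .
$$

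For a fixed nonconstant activation, the term $T\epsilon_T$ in Theorem 3 is redundant. Let $h=\min\{\rho_T,2\}$ and cover $[-1,1]$ by at most $4/h$ subintervals of length $h$. Taking $n=T$ and the subinterval on which $\phi$ increases most gives

$$
\mathcal R_T(\phi;\rho)\ge\tfrac14[\phi(1)-\phi(-1)]\,Th .
$$

Since regret never exceeds $2T$, the first term suffices. Thus $\mathcal R_T$ describes the worst-case minimax regret up to logarithmic factors in the regret and in the information gain. Individual kernels can be easier, as Theorem 7 shows.

**Proof sketch of Theorem 3.** The full proof is in Appendix C.

*Removing the bias.* The expectation of (1) telescopes to the finest level, whose accuracy is $n^{-1/2}$. The regression weights amplify this bias to order $\epsilon_n$. At level $\ell$, each correction has size $2^\ell n^{-1/2}$ and about $4^\ell$ corrections are averaged, so every level contributes a fluctuation of the same order.

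*Pricing a measurement.* Put $S=\mathcal R_\tau(\phi;50\epsilon)+\tau\epsilon_\tau$. Actions with gap $\Delta\le4S/\tau$ are affordable for the whole horizon. For a surviving action with a larger gap, Definition 2 forces $\phi$ to rise by at least $\sqrt{\Delta/(2S)}$ on each nearby interval of length $n^{-1/2}$, until half the gap is closed. A measurement at level $\ell$ therefore costs regret of order $\Lambda S4^{-\ell}$.

*Aggregation.* The factor $4^{-\ell}$ cancels the number of measurements at level $\ell$. There are logarithmically many levels, repetitions and stages.

## 5. Regret Bounds for Common Activations and Kernels

**Leaky ReLU and concave activations.** Suppose that, for some $\kappa\ge1$,

$$
\frac{\phi(v)-\phi(u)}{v-u}\le\kappa\,\frac{\phi(u')-\phi(u)}{u'-u}\qquad\text{whenever }u<u'\le v.\tag{2}
$$

This holds with $\kappa=1$ for every concave activation, including those that saturate. It also holds when all slopes are at least $1/\kappa$, which covers the leaky ReLU, ELU, softplus and $\tanh$ on $[-1,1]$.

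**Corollary 5.** *Under Assumption 1 and (2), Algorithm 1 has expected regret at most $C\kappa B\sqrt{PT\gamma_T}$. If all slopes of $\phi$ are at least $1/\kappa$, then for every kernel*

$$
\mathrm{Reg}^*(T)\ge\frac1{32\kappa}\sqrt{T\gamma_T/\Lambda}-\tfrac14\sqrt T .
$$

*Proof.* Since $\min\{\tau,\omega^{-2}\}\le\sqrt\tau/\omega$, condition (2) gives $\mathcal R_\tau(\phi;50\epsilon)\le50\kappa B\sqrt{\tau\gamma_T}$. If $T\ge P$, then $\tau\le2T/P$ and Theorem 3 gives the claim. Otherwise the trivial bound $2T$ suffices. The lower bound is proved in Appendix D. ∎

On $[0,1]^d$, the information gain is $\Theta(T^{d/(2\nu+d)})$ for the Matérn-$\nu$ kernel. For the squared exponential and rational quadratic kernels it is polylogarithmic and grows faster than $\log T$ (Janz et al., 2026; Ma and Scarlett, 2026, Table 1). For activations with slope bounded below, the minimax regret is therefore $T^{\frac{\nu+d}{2\nu+d}}$ in the first case and $\sqrt T$ in the other two, up to logarithms. By comparison, $\gamma_T\sqrt T$ is not sublinear for Matérn kernels with $d\ge2\nu$.

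**Logistic activation.** For binary rewards, a change of confidence interval makes the bound sensitive to the variance. Let $\zeta(\mu)=\sqrt2\arcsin\sqrt\mu$.

**Theorem 6.** *Let $|\mathcal X|=N$, $B=1$ and $M\ge1$. Suppose that the rewards are Bernoulli with mean $\phi(g_0(x))$, where $\phi(u)=(1+e^{-Mu})^{-1}$. Put $V=\phi(1-\phi)$, $V_*=V(\max g_0)$ and $\kappa=1/V(1)$. Run Algorithm 1 with $A_0=\mathcal X$, $\tau=T$ and $\mathcal I_m=\{u\in[-1,1]:|\zeta(\phi(u))-\zeta(\bar y_m)|\le c_m\}$. Then*

$$
\mathbb E[\mathrm{Regret}(T)]\le C\big\{\sqrt{PV_*T\gamma_T}+P\kappa\gamma_T\big\}.
$$

For the linear kernel in $\mathbb R^D$, this is $\sqrt{V_*DT\log N}+\kappa D\log N$ up to powers of $\log T$.

**Critical points.** Let $\phi(u)=\mathrm{sign}(u)|u|^p/p$ with $p\ge1$, and consider an admissible triple. If $|u|\ge2\rho_n$, the slopes on $[u,v]$ are within a factor $2^{p-1}$ of each other. Otherwise $\phi(v)-\phi(u)\le C_p\rho_n^p$, while $\phi(u+n^{-1/2})-\phi(u)\ge n^{-p/2}/C_p$. Hence

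$$
\mathcal R_T(\phi;\rho)\le C_p\max_{n\le T}\big\{\rho_n\sqrt{nT}+\rho_n^p\min(T,n^p)\big\}.
$$

If $\gamma_n=\mathcal O(n^\beta)$ with $0<\beta<1$, the regret is $\tilde{\mathcal O}(T^{(1+\beta)/2})$, the same as without an activation. If instead $\gamma_T\le D$, it is $\tilde{\mathcal O}(\sqrt{D^pT})$. The latter is tight in the sense of Theorem 4 when $T\ge D^p$: take $\rho_n=\sqrt{D/n}$, $n=\lceil T^{1/p}\rceil$, $u=0$ and $v=\rho_n$.

A critical point just below a steep piece is more costly. Let $\phi(u)=u$ for $u\ge0$ and $\phi(u)=-|u|^p/p$ for $u<0$. Then $\mathcal R_T\le C_p\max_n\rho_n\min(T,n^p)$, and $\gamma_n=\mathcal O(n^\beta)$ gives regret

$$
\tilde{\mathcal O}\big(T^{1-\frac{1-\beta}{2p}}\big).
$$

Theorem 4 matches this with $\rho_n=2n^{-(1-\beta)/2}$, $n=\lceil T^{1/p}\rceil$, $u=-n^{-1/2}$ and $v=\rho_n/2$. So every exponent in $[\frac{1+\beta}2,1)$ occurs for some strictly increasing activation.

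**ReLU.** For $\phi(u)=\max\{u,0\}$ and $\rho_n=2n^{-1/2}$, the triple $(1,-1,1)$ gives $\mathcal R_T\ge T$. Regret can thus be linear when the information gain is $\mathcal O(\log^4T)$. On the standard kernels the loss is smaller but still polynomial.

**Theorem 7.** *Let $k$ be a squared exponential, rational quadratic or Matérn-$\nu$ kernel with $\nu>2$, on $[0,1]^d$. Under Assumption 1, $\mathrm{Reg}^*(T)=\mathcal O(T^{\frac{d+2}{d+4}})$. For the ReLU, $\mathrm{Reg}^*(T)=\Theta(T^{\frac{d+2}{d+4}})$ as $T\to\infty$. The constants depend on $k$, $d$ and $B$.*

A $1$-Lipschitz activation cannot reduce the prior mass of a sup-norm neighborhood of the truth. A direct extension of the bound of Roy et al. (2026) would therefore predict $\tilde{\mathcal O}(\sqrt T)$ regret for the squared exponential kernel with a ReLU. Theorem 7 rules this out for every algorithm.

The ReLU lower bounds also apply, up to constants, to networks of two leaky units. Indeed, $\psi(u)=\max\{u,bu\}$ with $0<b<1$ satisfies $\psi(u)+b\psi(-u)=(1-b^2)\max\{u,0\}$.

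## 6. Concentration Properties of the Multilevel Estimator

The statistical part of the analysis does not involve the activation. An *accurate oracle* answers each request $(x,s)$ with a fresh draw from a distribution that depends only on $(x,s)$ and is supported in $[g_0(x)-s,g_0(x)+s]$. Its answers may be biased. Write $v_0=\max_{A_0}g_0$.

**Lemma 8 (Multilevel concentration).** *Run all $J$ stages of Algorithm 1 with an accurate oracle in place of $\mathrm{Locate}$. With probability at least $1-1/T$, for all $0\le j\le J$ and $x\in A_j$,*

$$
|\hat g_j(x)-g_0(x)|\le5r_j\qquad\text{and}\qquad g_0(x)\ge v_0-20r_j .
$$

The proof is in Appendix B.

**Remark 9.** Equal replication of a design does not give this accuracy, whatever the estimator. Take the linear kernel and a leaky ReLU, and evaluate each of $D$ orthonormal actions $m$ times, with $m$ a large multiple of $D$. At their normalized sum $x$, the GP posterior standard deviation is at most $m^{-1/2}$. However, $g_0(x)$ is a linear function of the $D$ mean rewards $\mu_i$ plus a nonzero multiple of $D^{-1/2}\sum_i|\mu_i|$.

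Cai and Low (2011) show that the minimax root mean squared error for $D^{-1}\sum_i|\mu_i|$ over $|\mu_i|\le m^{-1/2}$ is at least of order $m^{-1/2}/\log D$. The worst-case error at $x$ thus exceeds the posterior standard deviation by a factor of order $\sqrt D/\log D$. Algorithm 1 avoids this by spending a comparable share of its budget at every level of accuracy.

## 7. Conclusion

For known nondecreasing Lipschitz activations, one scalar functional describes the best kernel-agnostic regret guarantee, up to logarithmic factors in the regret and in the information gain. Kinks between positive slopes and saturation at the top cost at most logarithmic factors. Nearly flat pieces lying just below steep ones can change the polynomial rate.

Our upper bounds rely on elimination, on repeated evaluations and on knowing $\phi$. We have not shown that Thompson sampling from a fractional posterior attains them. That question remains open, as do the cases of unknown or non-monotone activations.

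## Appendix A. Posterior Variance Identities

The following facts are standard.

**Lemma 10.** *For every design $Z$ and point $x$,*

$$
k_Z(x,z_i)=w_i(x),\qquad \|k_Z(x,\cdot)\|_k^2+\|w(x)\|_2^2=\sigma_Z^2(x).\tag{3}
$$

*If $n$ points are chosen from a finite set $A$ by successively maximizing the posterior variance, then $\max_A\sigma_Z^2\le3\gamma_n/n$.*

*Proof.* Write $w=w(x)$, so that $k(Z,x)=(K_Z+I)w$. Then $k(Z,x)-K_Zw=w$, which is the first identity. The left side of the second is

$$
k(x,x)-2w^\top k(Z,x)+w^\top(K_Z+I)w=k(x,x)-w^\top k(Z,x)=\sigma_Z^2(x).
$$

Let $t_i\in[0,1]$ be the posterior variance at $z_i$ given its predecessors. Adding points lowers variances, so $\max_A\sigma_Z^2\le t_i$ for every $i$. Schur complements give $\det(I+K_Z)=\prod_i(1+t_i)$. Since $t_i\le\log(1+t_i)/\log2$, we obtain $n\max_A\sigma_Z^2\le2\gamma_n/\log2\le3\gamma_n$. ∎

## Appendix B. Proof of Lemma 8

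Let $x_0$ maximize $g_0$ on $A_0$. We prove the two claims, together with $x_0\in A_j$, by induction. They hold for $j=0$ because $r_0\ge1$ and $\|g_0\|_\infty\le1$.

Condition on the first $j-1$ stages and suppose that the claims hold for $j-1$. The design and its weights are now fixed. Since $\gamma_n$ is nondecreasing, $r_{j-1}\le2r_j$. Hence $|\hat g_{j-1}-g_0|\le10r_j\le s_{L+1}$ on $A_{j-1}$. It follows that at every level, including $\ell=L$,

$$
|U_{\ell b}-U'_{\ell b}|\le s_\ell+s_{\ell+1}=3s_\ell .\tag{4}
$$

Fix $x\in A_{j-1}$.

*Bias.* For $\ell\le L$, let $\bar U_\ell(z)$ be the mean answer to the request $(z,s_\ell)$. Put $\bar U_{L+1}=\hat g_{j-1}$. Then

$$
\mathbb E\tilde g(x)=\sum_iw_i(x)\Big\{\bar U_{L+1}(z_i)+\sum_{\ell=0}^L\big[\bar U_\ell(z_i)-\bar U_{\ell+1}(z_i)\big]\Big\}=\sum_iw_i(x)\bar U_0(z_i).
$$

We have $|\bar U_0(z_i)-g_0(z_i)|\le n^{-1/2}$ and $g_0(x)-\sum_iw_i(x)g_0(z_i)=\langle g_0,k_Z(x,\cdot)\rangle_k$. By the Cauchy–Schwarz inequality and Lemma 10,

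$$
|\mathbb E\tilde g(x)-g_0(x)|\le\|w(x)\|_2+B\|k_Z(x,\cdot)\|_k\le\sqrt{1+B^2}\,\sigma_Z(x)\le\sqrt6\,r_j<2.5r_j .
$$

*Variance.* The random summands in (1) are independent. By (4),

$$
\mathbb E\big[n\,w_{i_{\ell b}}(x)(U_{\ell b}-U'_{\ell b})\big]^2\le9s_\ell^2\,n\|w(x)\|_2^2\le27\cdot4^\ell r_j^2 .
$$

Therefore $\mathrm{Var}\,\tilde g(x)\le\sum_\ell27\cdot4^\ell r_j^2/m_\ell=1.5r_j^2$. Chebyshev's inequality gives $\mathbb P(|\tilde g(x)-g_0(x)|>5r_j)\le1/4$.

*Median and elimination.* By Hoeffding's inequality, $|\hat g_j(x)-g_0(x)|>5r_j$ with probability at most $e^{-R/8}\le1/(NT^2)$. So with probability at least $1-T^{-2}$, all estimates on $A_{j-1}$ are accurate to $5r_j$. In that case $x_0$ survives, and every $x\in A_j$ satisfies

$$
g_0(x)\ge\hat g_j(x_0)-15r_j\ge v_0-20r_j .
$$

A union bound over the $J\le T$ stages finishes the proof. ∎

## Appendix C. Proof of Theorem 3

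Each round costs at most $2$. If $B>\sqrt T$, then $P\tau\epsilon_\tau>T$ and there is nothing to prove, so assume $B\le\sqrt T$. In stage $j$, the minimality of $L$ gives

$$
s_L<10r_j,\qquad 4^L<100B^2\gamma_n,\qquad L+1\le C\Lambda .\tag{5}
$$

**Step 1: coupling with an accurate oracle.** Number the calls to Locate in order, and give each its own independent noise sequence. Define an *ideal run* with no horizon. In it, a call at $(x,s)$ returns the output of Locate if Locate stops within $T$ evaluations and its output is within $s$ of $g_0(x)$. Otherwise the call returns $g_0(x)$. This is an accurate oracle, so Lemma 8 applies to the ideal run.

Say that a call is *valid* if $|\bar y_m-\theta_0(x)|\le c_m$ for all $m\le T$. Each call is invalid with probability at most $2Te^{-3\Lambda}\le T^{-2}$. Let $\mathcal E$ be the event that the first $T$ calls of the ideal run are valid and that the conclusion of Lemma 8 holds. Its complement has probability at most $2/T$ and contributes at most $4$ to the expected regret.

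In a valid call, $g_0(x)\in\mathcal I_m$ for all $m\le T$, so any output produced within $T$ evaluations is within $s$ of $g_0(x)$. By induction over calls, on $\mathcal E$ the actual run follows the ideal run until its budget ends. We work on $\mathcal E$ from now on.

**Step 2: the length of a call.** Consider a call at $(x,s)$ in stage $j$, where $s=s_\ell$, and put $u=g_0(x)$. Lemma 8 and (5) give

$$
v_0-u\le20r_{j-1}\le40r_j,\qquad v_0-(u-s)\le50r_j .\tag{6}
$$

Let

$$
\omega=\min\{\phi(u+s)-\phi(u),\ \phi(u)-\phi(u-s)\},
$$

where a term is read as $+\infty$ if its argument leaves $[-1,1]$. Every $u'\in\mathcal I_m$ satisfies $|\phi(u')-\phi(u)|\le2c_m$. If $2c_m<\omega$, monotonicity gives $\mathcal I_m\subset[u-s,u+s]$, and the call stops. Whether or not the horizon interrupts it, the call therefore uses at most

$$
1+24\Lambda/\omega^2\tag{7}
$$

evaluations.

**Step 3: the cost of a call.** Put $S=\mathcal R_\tau(\phi;50\epsilon)+\tau\epsilon_\tau$, and measure gaps by $\Delta=\phi(v_0)-\phi(u)$. All rounds with $\Delta\le4S/\tau$ together cost at most $4ST/\tau\le4PS$. Suppose now that $\Delta>4S/\tau$.

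Call an interval $[u',u'+n^{-1/2}]\subset[-1,v_0]$ *low* if $v_0-u'\le50r_j$ and $\phi(v_0)-\phi(u')\ge\Delta/2$. For a low interval, $(n,u',v_0)$ is admissible at horizon $\tau$, so

$$
\frac\Delta2\min\Big\{\tau,\ \big[\phi(u'+n^{-1/2})-\phi(u')\big]^{-2}\Big\}\le S .
$$

Because $\Delta\tau/2>S$, the minimum equals its second argument. Thus $\phi$ rises by at least $\sqrt{\Delta/(2S)}$ on every low interval.

If $u-s\ge-1$, then by (6) the interval $[u-s,u]$ splits into $2^\ell$ low intervals. If $u+s\le1$ and $\phi(u+s)-\phi(u)<\Delta/2$, then $u+s<v_0$, and $[u,u+s]$ also splits into $2^\ell$ low intervals. In all cases,

$$
\omega\ge\min\big\{\Delta/2,\ 2^\ell\sqrt{\Delta/(2S)}\big\}.
$$

By (7) and $\Delta\le2$, the call costs at most

$$
\Delta+\frac{96\Lambda}\Delta+48\Lambda S4^{-\ell}\le\frac{100\Lambda}\Delta+48\Lambda S4^{-\ell}.
$$

We have $\Delta>4\epsilon_\tau$, and (5) gives $4^\ell<100\tau\epsilon_\tau^2$. Hence $1/\Delta\le25\tau\epsilon_\tau4^{-\ell}\le25S4^{-\ell}$. The call therefore costs at most $C\Lambda S4^{-\ell}$.

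**Step 4: summation.** A stage makes at most $2Rm_\ell$ calls with accuracy $s_\ell$. Since $J\le\Lambda$,

$$
\sum_{\text{calls}}\Lambda4^{-\ell}\le\sum_{j=1}^J36\Lambda R(L+1)^2\le CP .\tag{8}
$$

The calls with $\Delta>4S/\tau$ thus cost at most $CPS$ in total.

After stage $J$, the gap is at most $20r_J\le40\epsilon_\tau$, because $\phi$ is $1$-Lipschitz and $4^J>\tau/4$. These rounds cost at most $40T\epsilon_\tau\le40PS$. Finally, $\max g_0-v_0\le B/T$, so measuring gaps from $v_0$ omits at most $B\le S$. Adding these contributions proves the first inequality. The second follows from $\tau\le T$. ∎

## Appendix D. Lower Bounds

We use a standard change of measure.

**Lemma 11.** *Let $\theta_a$ be reward functions indexed by a random $a$, and let $c\in\mathbb R$, $\Gamma\ge0$ and $\omega>0$. Suppose that $\max\theta_a\ge c+\Gamma$ for all $a$, and that $\mathbb E_a[\theta_a(x)-c]^2\le\omega^2$ for all $x$. Then the expected regret of every algorithm, averaged over $a$, is at least*

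$$
\tfrac\Gamma{16}\min\{T,\omega^{-2}\}-\tfrac14\sqrt T .
$$

*Proof.* If $\Gamma<4\omega$, the bound is negative. Otherwise let $m=\min\{T,\lceil1/(4\omega^2)\rceil\}$. Let $\mathbb P$ be the joint law of $a$, the first $m-1$ rewards and the first $m$ actions. Let $\mathbb Q$ be the same law when every mean reward is replaced by $c$.

Under $\mathbb Q$ the actions are independent of $a$, so

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\tfrac12\sum_{t<m}\mathbb E_{\mathbb Q}[\theta_a(x_t)-c]^2\le\tfrac18 .
$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $F$ be the fraction of rounds $t\le m$ with $\theta_a(x_t)>c+\Gamma/2$. Markov's inequality gives $\mathbb E_{\mathbb Q}F\le4\omega^2/\Gamma^2\le1/4$, and hence $\mathbb E_{\mathbb P}F\le1/2$. The regret is at least $m\Gamma/4\ge\frac\Gamma{16}\min\{T,\omega^{-2}\}$. ∎

### Proof of Theorem 4

*The kernel.* Let $m=\lceil\log_2(4T)\rceil$. For each $j\ge0$ with $4^j\le T$, put $h_j=\min\{2,\rho_{4^j}\}$ and choose a power of two $q_j$ with

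$$
m2^{j+1}\rho_{4^j}\le q_j\le m2^{j+2}\rho_{4^j}.
$$

Since $2^j\rho_{4^j}\ge1$, we have $q_j\ge2m$. Let the block $\mathcal X_j$ consist of $4T$ distinct polynomials of degree less than $m$ over the field with $q_j$ elements.

For $x\in\mathcal X_j$, let $\xi_x\in\mathbb R^{q_j^2}$ be $q_j^{-1/2}$ times the indicator of the graph of $x$. These are unit vectors. Distinct polynomials agree at fewer than $m$ points, so $0\le\langle\xi_x,\xi_{x'}\rangle\le m/q_j$ for $x\ne x'$.

Let $\mathcal X$ be the disjoint union of the blocks, of which there are at most $\Lambda$. Define $k_j(x,x')=\frac18h_j^2\langle\xi_x,\xi_{x'}\rangle$ on $\mathcal X_j\times\mathcal X_j$, and $k_j=0$ elsewhere. The kernel $k=\frac12+\sum_jk_j$ satisfies $k(x,x)\le1$.

*Information gain.* The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices. For a design of size $n\le T$, the constant kernel contributes at most $\Lambda$. If $n\le4^j$, the trace bounds the contribution of $k_j$ by $nh_j^2\le n\rho_n^2$. If $n>4^j$, the rank bounds it by

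$$
q_j^2\log(1+n)\le16m^2\,n\rho_n^2\,\Lambda .
$$

Summing over the blocks gives $\gamma_n\le C\Lambda^4n\rho_n^2$.

*Regret.* Fix an admissible $(n,u,v)$ and choose $j$ with $4^j\le n<4^{j+1}$. Then $v-u\le h_j$. For $a$ uniform on $\mathcal X_j$, define

$$
g_a=u+\frac{8(v-u)}{h_j^2}\,k_j(a,\cdot).
$$

This function takes values in $[u,v]$, and $\|g_a\|_k^2\le2u^2+8(v-u)^2/h_j^2\le10$. So $g_a\in\mathcal G$. Moreover $g_a(a)=v$, while for $x\ne a$,

$$
u\le g_a(x)\le u+h_jm/q_j\le u+2^{-j-1}\le u+n^{-1/2}.
$$

Put $c=\phi(u)$, $\Gamma=\phi(v)-\phi(u)\le2$ and $\omega_0=\phi(u+n^{-1/2})-\phi(u)$. For every $x$,

$$
\mathbb E_a[\phi(g_a(x))-c]^2\le\omega_0^2+\Gamma^2/(4T)\le\omega_0^2+1/T .
$$

Lemma 11 gives $\mathrm{Reg}^*(T)\ge\frac\Gamma{32}\min\{T,\omega_0^{-2}\}-\frac14\sqrt T$. Take the supremum over admissible triples. ∎

### Proof of the lower bound in Corollary 5

We adapt the optimal-design argument of Ma and Scarlett (2026). If $\gamma_T=1$, the bound is negative. Otherwise let $Z\in\mathcal X^T$ attain $\gamma_T$, and put $s^2=\max_x\sigma_Z^2(x)$.

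Let $Z_{-i}$ omit $z_i$, and let $t_i=\sigma^2_{Z_{-i}}(z_i)\le1$. We have $\det(I+K_Z)=(1+t_i)\det(I+K_{Z_{-i}})$. The optimality of $Z$ therefore implies $t_i=\max_x\sigma^2_{Z_{-i}}(x)\ge s^2$. Hence

$$
\sigma_Z^2(z_i)=\frac{t_i}{1+t_i}\ge\frac{s^2}2 .
$$

Define $g_i=k_Z(z_i,\cdot)/s$. By (3),

$$
\|g_i\|_k\le1,\qquad g_i(z_i)\ge\frac s2,\qquad\frac1T\sum_ig_i(x)^2=\frac{\|w(x)\|_2^2}{Ts^2}\le\frac1T .
$$

In particular $g_i\in\mathcal G$. Lemma 11 with $c=\phi(0)$, $\Gamma=s/(2\kappa)$ and $\omega=T^{-1/2}$ gives $\mathrm{Reg}^*(T)\ge Ts/(32\kappa)-\sqrt T/4$.

It remains to bound $s$. The eigenvalues $\lambda_i$ of $K_Z$ lie in $[0,T]$, where

$$
\log(1+\lambda)\le\frac\lambda{1+\lambda}\big[1+\log(1+\lambda)\big]\le\frac{2\Lambda\lambda}{1+\lambda}.
$$

Therefore $Ts^2\ge\sum_i\sigma_Z^2(z_i)=\sum_i\lambda_i/(1+\lambda_i)\ge\gamma_T/\Lambda$. ∎

## Appendix E. Proof of Theorem 6

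We have $\kappa\ge e^M\ge M^2$. If $\kappa>T$, there is nothing to prove. We may thus assume $M\le\Lambda$, so that $M^2\le P$.

For $\mu=\sin^2\alpha$ and $\mu'=\sin^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$, Jensen's inequality bounds the Bernoulli divergence from below:

$$
\mathrm{kl}(\mu',\mu)\ge-2\log\cos(\alpha-\alpha')\ge(\alpha-\alpha')^2 .
$$

Chernoff's bound then gives $\mathbb P(|\zeta(\bar y_m)-\zeta(\theta_0(x))|>c_m)\le2e^{-3\Lambda}$.

Define validity through this deviation. Steps 1 and 2 of Appendix C and the count (8) now apply with $\zeta\circ\phi$ in place of $\phi$, since they use only continuity and monotonicity. Direct differentiation gives

$$
\phi'=MV,\qquad(\zeta\circ\phi)'=M\sqrt{V/2},\qquad|(\log V)'|\le M .
$$

Work on $\mathcal E$ and put $S=\kappa\gamma_T+\sqrt{V_*T\gamma_T/P}$. Consider a call with accuracy $s_\ell$ in stage $j$. By (5), $1\le100\gamma_T4^{-\ell}$.

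*Case $50Mr_j>1$.* Here $n<2500M^2\gamma_T$, and $\omega\ge Ms_\ell/\sqrt{2\kappa}$. Gaps are at most $1$, so by (7) the call costs at most

$$
1+48\Lambda\kappa n4^{-\ell}/M^2\le C\Lambda S4^{-\ell}.
$$

*Case $50Mr_j\le1$.* By (5) and (6), all relevant latent values are within $1/M$ of $v_0$. There $V$ is within a factor $e$ of $V_*$, and so

$$
\Delta\le CMV_*\sqrt{\gamma_T/n},\qquad\omega^{-2}\le\frac{Cn4^{-\ell}}{M^2V_*}.
$$

If $n\ge M^2V_*T/P$, then $\Delta\le C\sqrt{PV_*\gamma_T/T}$, and all such rounds together cost at most $CPS$. Otherwise the call costs at most

$$
1+C\Lambda4^{-\ell}\sqrt{n\gamma_T}/M\le C\Lambda S4^{-\ell}.
$$

By (8), all calls together cost at most $CPS$.

For the rounds after stage $J$, note that $4^J>T/4$. If $50Mr_J>1$, then $T\le CM^2\gamma_T\le C\kappa\gamma_T$. Otherwise their gaps are at most $CMV_*\sqrt{\gamma_T/T}\le C\sqrt{PV_*\gamma_T/T}$. In both cases these rounds cost at most $CPS$. ∎

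## Appendix F. Proof of Theorem 7

*Upper bound.* Each kernel in the statement has a spectral measure with finite fourth moment. Every $g\in\mathcal G$ is therefore twice continuously differentiable, with second derivatives bounded by $C_kB$.

Let $h=1/\lceil T^{1/(d+4)}\rceil$ and consider the grid $\{0,h,\dots,1\}^d$. Round a maximizer $x_0$ of $g_0$ coordinatewise to a grid point $x$. Coordinates of $x_0$ equal to $0$ or $1$ do not move, and the partial derivatives in the other coordinates vanish at $x_0$. Taylor's theorem and Assumption 1 give

$$
\max\theta_0-\theta_0(x)\le g_0(x_0)-g_0(x)\le C_{k,d}Bh^2 .
$$

On $K$ arms with $1$-sub-Gaussian noise and gaps at most $2$, the MOSS algorithm has regret at most $39\sqrt{KT}+2K$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Running it on the grid gives regret

$$
\mathcal O\big(Th^2+\sqrt{Th^{-d}}+h^{-d}\big)=\mathcal O\big(T^{\frac{d+2}{d+4}}\big).
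$$

*Lower bound.* Each of the three spectral densities dominates a positive multiple of a centered Gaussian density. For the rational quadratic kernel, this holds because it is a Gamma scale mixture of squared exponential kernels. Thus $\mathcal H_k$ contains the RKHS of $e^{-\lambda\|x-x'\|_2^2}$ for some $\lambda>0$. Differentiating that kernel in $x'$ at $0$ shows that $\mathcal H_k$ contains $e^{-\lambda\|x\|_2^2}$ times every quadratic polynomial.

Put $h=T^{-1/(d+4)}$. For $a$ uniform on $[0,1]^d$, define

$$
g_a(x)=b\,e^{-\lambda\|x\|_2^2}\big(h^2-\|x-a\|_2^2\big).
$$

The functions $g_a/b$ lie in a bounded subset of a fixed finite-dimensional subspace of $\mathcal H_k$. We can therefore choose $0<b\le2^{-d/2}$, independent of $T$ and $a$, such that $\|g_a\|_k\le1$. Then $g_a\in\mathcal G$.

The reward $\theta_a=\max\{g_a,0\}$ is at most $bh^2$ and vanishes outside the ball of radius $h$ around $a$. Hence

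$$
\max\theta_a\ge be^{-\lambda d}h^2,\qquad\mathbb E_a\theta_a(x)^2\le b^2h^4(2h)^d\le1/T .
$$

Lemma 11 with $c=0$ gives

$$
\mathrm{Reg}^*(T)\ge\tfrac1{16}be^{-\lambda d}\,T^{\frac{d+2}{d+4}}-\tfrac14\sqrt T ,
$$

and the first term dominates as $T\to\infty$. ∎
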